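\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bbm,float}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}

\title{The bounded coalescent with serial sampling: sharp intensity bounds
and exact simulation in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The coalescent describes the genealogy of a sample as a sequence of pairwise
mergers, and the bounded coalescent is its law given that the last merger occurs
by a fixed time. For tips sampled simultaneously, Tang, Li and Palacios bounded
the conditional merger intensity from above and obtained an exact thinning
algorithm. With $k$ lineages, their bound can be too large by a factor approaching
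$k/2$. We give upper and lower bounds whose ratio is $1+O(k^{-1}\log k)$, uniformly
over all sampling times, effective population size trajectories and bounds.
From these estimates we construct an exact simulation algorithm for $n$ serially
sampled tips that uses $O(n\log^8 n)$ real operations in expectation, however
unlikely the conditioning event. The same construction evaluates the likelihood
deterministically to relative error $\varepsilon$ in
$O\{n\log^8(n/\varepsilon)\}$ operations. The existing forward algorithm for
serial samples is at least quadratic when the sampling times are distinct.
\end{abstract}

\begin{center}\small\textbf{Keywords:}
Bounded coalescent; Exact simulation; Heterochronous sampling; Phylodynamics;
Point process.
\end{center}

\section{Introduction}

The coalescent \citep{kingman,gt} links the genealogy of a sample to the effective
population size trajectory $N_e(t)$. When the sample is known to descend from one
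founder living at time $\tau$ before the present, the appropriate model is the
bounded coalescent, which conditions on all lineages having merged by $\tau$.
Pathogens introduced into a host or a region at a known date are a standard
example. Such pathogens are usually sequenced on many different dates, so that
the tips of the genealogy are serially sampled, or heterochronous. The probability
of meeting the bound can be arbitrarily small, and naive rejection sampling can
therefore be arbitrarily slow.

In \citet{carson}, the authors computed this probability by a forward recursion
over lineage counts, and used the recursion to simulate genealogies directly.
They assumed a constant population size, a restriction that can be removed by a
deterministic time change. With $n$ distinct sampling times, the recursion fills
a table with of order $n^2$ entries, each a sum of transition probabilities.
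In \citet{tlp}, the authors treated variable $N_e(t)$ with all tips sampled at one
time. They gave a spectral formula for the bound probability, and their key
inequality, Proposition~2 of that paper, bounds the intensity with $k$ lineages by
\begin{equation}\label{eq:old}
\lambda_k^B(t)\le \frac{\binom k2}{N_e(t)}\,\frac1{1-x},\qquad
x=\exp\left\{-\int_t^\tau\frac{ds}{N_e(s)}\right\}.
\end{equation}
This bound is the basis of their exact thinning algorithm. They left serial
sampling for future work. Related limit theorems for simultaneous samples include
the large deviations of \citet{dps} and the small-bound limit of \citet{ls}.

In this work, we sharpen \eqref{eq:old} and allow arbitrary sampling times.
Theorem~\ref{thm:intensity} determines the intensity to within a factor
$1+O(k^{-1}\log k)$. Theorem~\ref{thm:fast} gives exact simulation and
likelihood evaluation at a cost that is linear in $n$ up to logarithmic factors.
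The constants in both theorems are absolute. We know of no earlier subquadratic
guarantee for either task that holds for all serial samples. We also obtain two
simpler results: an exact $O(n^2)$ formula for the bound probability, and an
envelope for simultaneous samples under which thinning needs at most $2(n-1)$
proposals on average, where \eqref{eq:old} can need $n^2/6$ or more.

Our algorithm uses several known devices. Lineage counts are dual to moments of a
Wright--Fisher diffusion \citep{tavare}; see \citet{cg} for the related filtering
problem. Reducing the support of a measure while keeping finitely many moments is
classical \citep{davis}, and \citet{ll} applied it repeatedly within a particle
method. The unbiased form of the reduction is that of the cube method
\citep{dt}. That weighting a particle system by its estimated normalizing constant
recovers the exact path law is central to \citet{adh}, and a rarely invoked exact
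computation is used to remove sampling error in, for example, \citet{glmp}.
Our contribution is the set of uniform estimates showing that, for the bounded
coalescent, $O(\log^2 n)$ particles suffice.

\section{Bounded coalescent with serial sampling}

Time runs into the past, and $n\ge2$ tips are sampled at times
$0=s_1\le\cdots\le s_n<\tau$. Tip $i$ adds a lineage at time $s_i$. While $k$
lineages are present, a uniformly chosen pair merges at rate $\lambda_k/N_e(t)$,
where $\lambda_k=\binom k2$. We assume only that $1/N_e$ is positive and integrable
on $[0,\tau]$, and write
\[
\Lambda(t)=\int_0^t\frac{ds}{N_e(s)},\qquad
u_i=\Lambda(\tau)-\Lambda(s_i),\qquad u_{n+1}=0 .
\]
Let $K(t)$ be the number of lineages. The bounded coalescent is the law $\pr^B$
obtained by conditioning on $K(\tau)=1$. Its likelihood at merger times
$t_1<\cdots<t_{n-1}\le\tau$ is
\begin{equation}\label{eq:lik}
\frac1Z\left\{\prod_{i=1}^{n-1}\frac{\lambda_{K(t_i-)}}{N_e(t_i)}\right\}
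\exp\left\{-\int_0^\tau\frac{\lambda_{K(t)}}{N_e(t)}\,dt\right\},
\qquad Z=\pr\{K(\tau)=1\}.
\end{equation}
The only factor that is not explicit is the bound probability $Z$. The next
proposition gives it in $O(n^2)$ operations.

\begin{proposition}\label{prop:Z}
Let $m_{i,1}=1$ for all $i$, let $m_{i,j}=0$ for $j>i$, and for $2\le j\le i\le n$ let
\[
m_{i,j}=e^{-\lambda_j(u_i-u_{i+1})}
\left(\frac{j}{4j-2}\,m_{i-1,j-1}+\frac12\,m_{i-1,j}
+\frac{j-1}{4j-2}\,m_{i-1,j+1}\right).
\]
Then $Z=\sum_{j=1}^n(-1)^{j-1}(2j-1)\,m_{n,j}$.
\end{proposition}

For simultaneous samples this is Proposition~1 of \citet{tlp}. A three-term
recurrence plays a similar role in the method of \citet{sbs} for allele frequency
time series. All proofs are in the appendices.

\section{The serially sampled bounded coalescent as a point process}

\subsection{Conditional intensity}

We measure time by $u=\Lambda(\tau)-\Lambda(t)$, which decreases to zero as the
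process runs. Tips that share a sampling time are added one at a time. A
\emph{position} is a value of $u$ together with the number of tips already added.
A prime denotes differentiation in $u$ between tips, and a superscript $+$ denotes
the value after crossing one tip in the direction of increasing $u$.

At a given position, let $h_k$ be the probability that $k\ge1$ current lineages and
the tips not yet added have a single ancestor at the bound. Then $h_k>0$ for
$u>0$, and
\begin{equation}\label{eq:h}
h_k(0)=\mathbbm 1(k=1),\qquad h_k'=\lambda_k(h_{k-1}-h_k),\qquad h_k^+=h_{k+1}.
\end{equation}
The conditioned process is the Doob transform by $h$, so its intensity is
\[
\lambda_k^B(t)=\frac{q_k}{N_e(t)},\qquad
q_k=\lambda_k\frac{h_{k-1}}{h_k}\quad(k\ge2),\qquad q_1=0 .
\]
Our starting point is that $q_k$ is convex as a function of $k$ and concave as a
function of $\lambda_k$.

\begin{lemma}\label{lem:shape}
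At every position with $u>0$, the increments $d_k=q_k-q_{k-1}$ satisfy
\[
d_k\ge k-1\quad(k\ge2),\qquad
d_{k-1}\le d_k\le\frac{k-1}{k-2}\,d_{k-1}\quad(k\ge3).
\]
In particular, $q_k/(k-1)$ is nondecreasing and $q_k/\lambda_k$ is nonincreasing in
$k\ge2$. If no tips remain to be added, then also $d_k\le d_{k-1}+1$.
\end{lemma}

\begin{proposition}\label{prop:env}
Inequality \eqref{eq:old} holds for arbitrary sampling times. If no tips remain to
be added, then, with $x=e^{-u}$,
\[
\tfrac12\,\bar q_k\le q_k\le\bar q_k,\qquad
\bar q_k=\lambda_k\left(1+\frac2k\,\frac{x}{1-x}\right),
\]
and the coefficient $2/k$ cannot be reduced.
\end{proposition}

\begin{remark}[Thinning for simultaneous samples]
Inequality \eqref{eq:old} is the upper bound above with $1$ in place of $2/k$.
The next proposal from $\bar q_k$ after $u$ is explicit: for independent uniform
variables $U_1,U_2$ it is
\[
\max\left[u+\lambda_k^{-1}\log U_1,\
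-\log\{1-(1-e^{-u})U_2^{1/(k-1)}\}\right].
\]
Each proposal is accepted with probability at least $1/2$, so at most $2(n-1)$ are
needed on average. Under \eqref{eq:old} the acceptance probability is at most
$1-x+2x/k\le\Lambda(\tau)+2/k$. When $\Lambda(\tau)\le1/n$, that envelope needs at
least $\sum_{k=2}^nk/3\ge n^2/6$ proposals on average.
\end{remark}

To account for the tips still to come, we introduce the piecewise linear path
\begin{equation}\label{eq:phi}
\phi(u)=\frac12\sum_{i=1}^n\min(u,u_i)\cot\phi(u_i),\qquad 0<\phi(u_i)<\pi/2 .
\end{equation}
Its slope falls by $(\cot\phi)/2$ across each tip. Put
\[
y=\sin^2\phi,\qquad \kappa=2\phi'\tan\phi,\qquad Q=2(\phi')^2\sec^2\phi=\kappa^2/(2y).
\]
Direct differentiation gives
\begin{equation}\label{eq:char}
\kappa'=Q,\qquad Q'=\kappa Q,\qquad \kappa^+=\kappa-1,\qquad Q^+=(1-1/\kappa)^2Q .
\end{equation}
As the process runs, $\kappa$ starts from zero, gains one at each tip, decreases at
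rate $Q$, and returns to zero at the bound. Thus $0\le\kappa\le n$, and we may
think of $\kappa$ and $Q$ as a deterministic lineage count and merger rate.

\begin{lemma}\label{lem:path}
(i) For any list of positive numbers $u_1,\ldots,u_n$, equation \eqref{eq:phi} has a
unique solution. Appending a further copy of an entry does not decrease $\phi$.

(ii) In $O(n\log n)$ operations one can compute a piecewise linear $\tilde\phi$, with
the same knots, such that $\tilde\kappa=2\tilde\phi'\tan\tilde\phi$ and
$\tilde y=\sin^2\tilde\phi$ satisfy $|\tilde\kappa-\kappa|\le1/2$ and
$|\log(\tilde y/y)|\le1/n$ at every position with $u>0$.
\end{lemma}

Extend $q_k$ to a function $q(\xi)$ of a real argument by linear interpolation,
with $q(\xi)=0$ for $\xi\le1$. Let $\Psi(\xi)=\xi+3\log\xi+56$ for $\xi>0$.

\begin{lemma}\label{lem:barrier}
At every position with $u>0$ at which at least one tip has been added,
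\[
q\{\Psi^{-1}(\kappa)\}\le Q\le q(\kappa+2).
\]
\end{lemma}

The error in Lemma~\ref{lem:barrier} does not accumulate with the number of tips
crossed. This gives our first main result.

\begin{theorem}\label{thm:intensity}
Fix $k\ge2$ and a position with $u=\Lambda(\tau)-\Lambda(t)>0$. Solve \eqref{eq:phi}
for the list consisting of $k$ copies of $u$ and the values $u_i$ of the tips not
yet added, and let $\varphi$ be the value of the solution at $u$. Then
\[
\frac{k^2}{(k+1)(k+2)}
\le \lambda_k^B(t)\bigg/\frac{\binom k2}{N_e(t)\sin^2\varphi}
\le\frac{(k+3\log k+57)^2}{k(k-1)} .
\]
\end{theorem}

\begin{remark}[Effect of the bound]
Up to a factor $1+O(k^{-1}\log k)$, conditioning multiplies the effective population
size by $\sin^2\varphi$. For simultaneous samples, $\varphi$ is the root of
$\varphi\tan\varphi=ku/2$.
\end{remark}

\subsection{Sampling and likelihood evaluation}\label{sec:alg}

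We work with exact real numbers. One operation is an arithmetic operation, a
comparison, an integer part, an evaluation of an elementary function, of $\Lambda$
or of $\Lambda^{-1}$, or a uniform draw. The letter $C$ and the notation $O(\cdot)$
refer to absolute constants.

\begin{theorem}\label{thm:fast}
The following hold for all $n\ge2$, sampling times, trajectories $N_e(t)$ and
bounds $\tau$.

(i) For $0<\varepsilon<1/2$, a deterministic algorithm returns $\hat Z$ with
$|\hat Z/Z-1|\le\varepsilon$ in at most $Cn\log^8(n/\varepsilon)$ operations.

(ii) A genealogy with exactly the bounded coalescent law can be generated in at
most $Cn\log^8n$ expected operations.
\end{theorem}

A genealogy has $n-1$ merger times, so (ii) is optimal up to the logarithmic
factor. We now describe the algorithms.

We first lay down a grid of positions $0,\ldots,M$, in the order in which the
process visits them. Position $0$ follows the addition of the first tip, and
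position $M$ is the bound. The others are the positions just before and just after
each further tip, and those between tips at which $\tilde\kappa$ is an integer.
The latter are found by taking an arctangent. Since $\kappa$ decreases by $n$ in
total and $|\tilde\kappa-\kappa|\le1/2$, we have $M=O(n)$. Each step either adds one
tip or is an interval on which $\int Q\,du\le2$. A subscript $j$ on $K$, $\kappa$,
$\tilde\kappa$ or $\tilde y$ refers to position $j$.

Let $P_j$ be the transition matrix of the unconditioned count from position $j$ to
$j+1$. At a tip, $P_j(a,a+1)=1$. Over an interval of length $\Delta$, its entries
are the pure-death probabilities
\begin{equation}\label{eq:trans}
p_{ab}(\Delta)=\left(\prod_{i=b+1}^a\lambda_i\right)\sum_{i=b}^a
\frac{e^{-\lambda_i\Delta}}{\prod_{b\le l\le a,\ l\ne i}(\lambda_l-\lambda_i)}
\qquad(1\le b\le a).
\end{equation}
For sufficiently large absolute integers $C_0$ and $C_1$, put
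\[
\ell=\lceil2\log(C_1n^2/\varepsilon)\rceil,\qquad D=C_0\ell^2,\qquad
I_j=\{k\ge1:|k-\tilde\kappa_j|\le\ell(\tilde\kappa_j+10^4)^{1/2}\}.
\]
The step to position $j$ is \emph{admissible} if it ends in $I_j$ and contains at most
$D$ mergers. A path of counts is admissible if all its steps are. A \emph{particle}
is an admissible partial path, stored through a pointer to its parent, with a
positive weight.

The number of particles at position $j$ is lowered by the following
\emph{reduction move}. Take $D+2$ particles, with current counts $k_a$ and weights
$w_a$. If two counts agree, let $r_a$ be $1$ and $-1$ on those two particles and
zero elsewhere. Otherwise let $r_a=\tilde y_j^{-k_a}/\prod_{b\ne a}(k_a-k_b)$.
A divided difference of order $D+1$ annihilates polynomials of degree $D$, so in
both cases
\begin{equation}\label{eq:null}
\sum_a r_a\,\tilde y_j^{k_a}p(k_a)=0\quad\text{for every polynomial $p$ of degree at most $D$.}
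\end{equation}
The set of $s$ for which all $w_a+sr_a\ge0$ is an interval $[s_-,s_+]$ with
$-\infty<s_-<0<s_+<\infty$. Choose $s=s_+$ with probability $-s_-/(s_+-s_-)$ and
$s=s_-$ otherwise. Replace $w_a$ by $w_a+sr_a$ and discard particles of zero weight.
The move removes at least one particle and preserves each weight in expectation.

\begin{algorithm}[H]
\caption{One sweep at accuracy $\varepsilon$.}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Start with one particle of count $1$ and weight $1$ at position $0$.
\FOR{$j=1,\ldots,M$}
\STATE Replace each particle by its admissible one-step extensions, multiplying its
weight by the corresponding entries of $P_{j-1}$.
\STATE If $j<M$, apply reduction moves until at most $D+1$ particles remain.
\ENDFOR
\STATE Return the particles with final count $1$ and their total weight $\hat Z$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
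Algorithm~\ref{alg:sweep} uses $O(n\ell^8)$ operations, and
$|\hat Z/Z-1|\le\varepsilon$ for every outcome of its random choices.
\end{proposition}

Because the guarantee holds for every outcome, one preliminary sweep gives a valid
rejection constant for all later sweeps. Algorithm~\ref{alg:exact} uses this fact.
Its third line restores the small mass of the inadmissible paths.

\begin{algorithm}[H]
\caption{Exact bounded coalescent simulation with serial sampling.}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Set $\varepsilon=n^{-6}$, build the grid, and draw $U\sim\mathrm{Unif}(0,1)$.
\IF{$U\le\varepsilon$}
\STATE Compute $\beta=\pr^B(\text{the path is inadmissible})$ by the full forward
recursion. If $U<\beta$, draw a path from $\pr^B(\cdot\mid\text{inadmissible})$ by
backward sampling and go to line~8.
\ENDIF
\STATE Run Algorithm~\ref{alg:sweep} once, and call its estimate $Z_0$.
\STATE Run independent sweeps, accepting each with probability $\hat Z/(2Z_0)$, until
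one is accepted.
\STATE Choose one of its returned paths with probability proportional to weight.
\STATE Fill in the merger times and the topology as in Appendix~\ref{app:exact}.
\end{algorithmic}
\end{algorithm}

\section{Discussion}

We have shown that the intensity of the bounded coalescent is governed, uniformly in
all parameters, by the path \eqref{eq:phi}, and that serial sampling is compatible
with exact simulation at near-linear cost. The bound probability depends on $N_e(t)$
only through its reciprocal's integrals between consecutive sampling times and up to
$\tau$. The likelihood \eqref{eq:lik} therefore fits the random integral method of
\citet{tlp} once the latent integrals are also split at the sampling times.

Our results are operation counts in exact arithmetic. We have not implemented the
algorithms or analysed rounding error, and both Proposition~\ref{prop:Z} and
\eqref{eq:trans} contain alternating sums. The constants and the exponent $8$ have
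not been optimized. For samples of moderate size, Propositions~\ref{prop:Z}
and~\ref{prop:env} are likely to be more useful than Theorem~\ref{thm:fast}. We do
not know whether the logarithms in the two theorems can be removed.

\begin{thebibliography}{99}\small
\bibitem[Andrieu et al.(2010)]{adh} C.~Andrieu, A.~Doucet and R.~Holenstein.
Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72:269--342, 2010.
\bibitem[Carson et al.(2022)]{carson} J.~Carson, A.~Ledda, L.~Ferretti, M.~Keeling and
X.~Didelot. The bounded coalescent model: conditioning a genealogy on a minimum root
date. \emph{J. Theor. Biol.}, 548:111186, 2022.
\bibitem[Chaleyat-Maurel and Genon-Catalot(2009)]{cg} M.~Chaleyat-Maurel and
V.~Genon-Catalot. Filtering the Wright--Fisher diffusion. \emph{ESAIM Probab. Stat.},
13:197--217, 2009.
\bibitem[Davis(1967)]{davis} P.~J. Davis. A construction of nonnegative approximate
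quadratures. \emph{Math. Comp.}, 21:578--582, 1967.
\bibitem[Depperschmidt et al.(2015)]{dps} A.~Depperschmidt, P.~Pfaffelhuber and
A.~Scheuringer. Some large deviations in Kingman's coalescent.
\emph{Electron. Commun. Probab.}, 20, 2015.
\bibitem[Deville and Till\'e(2004)]{dt} J.-C. Deville and Y.~Till\'e. Efficient balanced
sampling: the cube method. \emph{Biometrika}, 91:893--912, 2004.
\bibitem[Devroye(1984)]{devroye} L.~Devroye. A simple algorithm for generating random
variates with a log-concave density. \emph{Computing}, 33:247--257, 1984.
\bibitem[G\"obel et al.(2024)]{glmp} A.~G\"obel, J.~Liu, P.~Manurangsi and M.~Pappik.
Perfect sampling from rapid mixing. arXiv preprint, 2024.
\bibitem[Griffiths and Tavar\'e(1994)]{gt} R.~C. Griffiths and S.~Tavar\'e. Sampling
theory for neutral alleles in a varying environment. \emph{Phil. Trans. R. Soc. B},
344:403--410, 1994.
\bibitem[Kingman(1982)]{kingman} J.~F.~C. Kingman. The coalescent.
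\emph{Stochastic Process. Appl.}, 13:235--248, 1982.
\bibitem[Lambert and Schertzer(2019)]{ls} A.~Lambert and E.~Schertzer. Recovering the
Brownian coalescent point process from the Kingman coalescent by conditional sampling.
\emph{Bernoulli}, 25:148--173, 2019.
\bibitem[Litterer and Lyons(2012)]{ll} C.~Litterer and T.~Lyons. High order recombination
and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.},
22:1301--1327, 2012.
\bibitem[Steinr\"ucken et al.(2014)]{sbs} M.~Steinr\"ucken, A.~Bhaskar and Y.~S. Song.
A novel spectral method for inferring general diploid selection from time series
genetic data. \emph{Ann. Appl. Stat.}, 8:2203--2222, 2014.
\bibitem[Tang et al.(2026)]{tlp} B.~Tang, S.~Li and J.~A. Palacios. Phylodynamic
inference with the bounded coalescent: a point process perspective. arXiv:2609.29035, 2026.
\bibitem[Tavar\'e(1984)]{tavare} S.~Tavar\'e. Line-of-descent and genealogical processes,
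and their applications in population genetics models. \emph{Theor. Popul. Biol.},
26:119--164, 1984.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{The bound probability}

\begin{proof}[Proof of Proposition~\ref{prop:Z}]
Let $e_j(k)=\prod_{l=1}^{j-1}(k-l)/(k+l)$, which vanishes for $1\le k<j$. These are the
eigenfunctions of the lineage count \citep{tavare,tlp}: for $k\ge1$,
\begin{equation}\label{eq:eig}
\lambda_k\{e_j(k-1)-e_j(k)\}=-\lambda_je_j(k),\qquad
\sum_{j\ge1}(-1)^{j-1}(2j-1)e_j(k)=\mathbbm 1(k=1).
\end{equation}
For $j\ge2$ we have the identity of rational functions of $k$
\begin{equation}\label{eq:three}
e_j(k+1)=\frac j{4j-2}\,e_{j-1}(k)+\frac12\,e_j(k)+\frac{j-1}{4j-2}\,e_{j+1}(k).
\end{equation}
Indeed, after division by $e_j(k)$ it reads
\[
\frac{k(k+1)}{(k-j+1)(k+j)}
=\frac j{4j-2}\,\frac{k+j-1}{k-j+1}+\frac12+\frac{j-1}{4j-2}\,\frac{k-j}{k+j},
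\]
and the two sides have the same residues and the same limit at infinity.

Consider the expectation of $e_j(K)$ just before tip $i+1$ is added, or at the bound
if $i=n$. Adding a tip transforms these expectations by \eqref{eq:three}, and an
interval of length $\Delta$ multiplies them by $e^{-\lambda_j\Delta}$. By induction
they equal $m_{i,j}$. Taking expectations in the second identity of \eqref{eq:eig}
gives the result.
\end{proof}

\section{Intensity bounds}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
To avoid the singularity at $u=0$, replace the initial values in \eqref{eq:h} by
$h_k(0)=\prod_{j=2}^k\lambda_j/\{\lambda_j+(j-1)/\eta\}$, with $\eta>0$. Then
$d_k(0)=k-1+1/\eta$, and all the stated inequalities hold at $u=0$. As $\eta\to0$, the
solution converges to the original one. It is therefore enough to show that the
inequalities are preserved as $u$ increases. Write
\[
\delta_k=d_k-(k-1),\quad b_k=\frac{d_k}{k-1},\quad \rho_k=\frac{q_k}{\lambda_k}\quad(k\ge2);
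\qquad c_k=d_k-d_{k-1},\quad \omega_k=b_{k-1}-b_k\quad(k\ge3).
\]
We must show that $\delta_k,c_k,\omega_k\ge0$, and that $c_k\le1$ until a tip is crossed.

\emph{Between tips.} By \eqref{eq:h}, $h_k'/h_k=q_k-\lambda_k$, so
\begin{equation}\label{eq:ric}
q_k'=-q_k\delta_k .
\end{equation}
Taking differences, and omitting terms that carry the factor $q_1=0$, we obtain
\begin{align*}
\delta_k'&=-q_k\delta_k+q_{k-1}\delta_{k-1},\\
c_k'&=-(q_k+\delta_{k-1})c_k+q_{k-2}c_{k-1}+q_k-q_{k-2},\\
\omega_k'&=-q_k\omega_k+\frac{k-3}{k-2}\,q_{k-2}\,\omega_{k-1}
+\frac{\delta_{k-1}}{k-2}\left(c_k+\frac{q_{k-1}}{k-1}-\frac{q_{k-2}}{k-2}\right),\\
(1-c_k)'&=-q_k(1-c_k)+q_{k-2}(1-c_{k-1})+\delta_{k-1}c_k .
\end{align*}
A function that starts nonnegative and satisfies $f'\ge-af$, with $a$ continuous,
stays nonnegative. Apply this to the four equations in turn, each time by induction on
$k$. The first gives $\delta_k\ge0$, so $q_k$ increases with $k$. The second then gives
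$c_k\ge0$. Since $q_1=0$, convexity makes $q_k/k$ nondecreasing, and the third gives
$\omega_k\ge0$. The fourth preserves $c_k\le1$.

\emph{Across a tip.} We have $q_k^+=q_{k+1}(k-1)/(k+1)$. Hence
\[
d_k^+=\frac{k-1}{k+1}\,d_{k+1}+\frac{2q_k}{k(k+1)}\quad(k\ge2),\qquad
d_{k-1}^+=\frac{k-3}{k-1}\,d_k+\frac{2q_k}{k(k-1)}\quad(k\ge3).
\]
Since $d_{k+1}\ge d_k\ge q_k/k$, subtraction gives
$c_k^+\ge4(d_k-q_k/k)/(k^2-1)\ge0$. The first formula also gives
$b_k^+=(kb_{k+1}+\rho_k)/(k+1)$. Now $\rho_k$ is the average of
$b_2\ge\cdots\ge b_k\ge1$ with weights $1,\ldots,k-1$. Therefore $b_k^+\ge1$, which is
$\delta_k^+\ge0$. For $k\ge3$ we also have $b_k\le\rho_k\le\rho_{k-1}$, so
\[
b_k^+\le\frac{kb_k+\rho_{k-1}}{k+1}\le\frac{(k-1)b_k+\rho_{k-1}}{k}=b_{k-1}^+ .
\]
This is $\omega_k^+\ge0$. The two monotonicity statements follow by averaging the $d_k$
and the $b_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
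By \eqref{eq:ric}, $(1/q_2)'=1-1/q_2$. Moreover $1/q_2=h_2/h_1$ vanishes at $u=0$, and
$q_2^+=\rho_3\le q_2$. Thus $q_2\le1/(1-x)$, with equality if no tips remain. Since
$\rho_k\le\rho_2=q_2$, this proves \eqref{eq:old}.

If no tips remain, then $\delta_k\le\delta_2=x/(1-x)$ by Lemma~\ref{lem:shape}, and
summation gives $q_k\le\bar q_k$. The lemma also gives $q_k\ge\lambda_k$ and
$q_k\ge(k-1)/(1-x)$. Averaging these gives the lower bound, and letting $x\to1$ in the
second shows that $2/k$ is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $v_1<\cdots<v_J$ be the distinct values in the list, with multiplicities $n_j$.
Identify a vector $(\phi_j)$ with its linear interpolant at these knots, taken to be zero
at $0$ and constant after $v_J$. Define
$(A\phi)_j=2\{\phi'(v_j-)-\phi'(v_j+)\}/n_j$. Then \eqref{eq:phi} is $A\phi=\cot\phi$,
with functions acting coordinatewise. For every nonnegative diagonal matrix $B$, the
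matrix $A+B$ is tridiagonal and irreducibly diagonally dominant, with nonpositive
off-diagonal entries. Its inverse is therefore entrywise positive, and can be applied in
$O(n)$ operations. All comparisons below use this positivity.

(i) The equation is the stationarity condition for the strictly concave function
$\sum_jn_j\log\sin\phi_j-\int(\phi')^2$ on $(0,\pi)^J$, which has a unique maximizer.
Truncating the coordinates at $\pi/2$ does not lower the function, so $\phi\le\pi/2$.
Put $g(z)=\cot z/(\pi/2-z)$, with $g(\pi/2)=1$. Then
$\{A+\operatorname{diag}g(\phi)\}(\pi/2-\phi)=(\pi/2)A\mathbf 1$. The right side is
nonnegative and nonzero, so $\phi<\pi/2$. If a multiplicity is increased, the new
solution $\phi^*$ satisfies $A\phi^*\ge\cot\phi^*$ with the old $A$. As the cotangent
decreases, $(A+B)(\phi^*-\phi)\ge0$ for some diagonal $B\ge0$, and so $\phi^*\ge\phi$.

(ii) By \eqref{eq:phi}, $\tan^2\phi_j\ge\phi_j\tan\phi_j\ge v_j/2$. Summation by parts
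gives $2\int(\phi')^2=\sum_jn_j\phi_j\cot\phi_j\le n$, so $\phi_j^2\le nv_j/2$.
Since $\arctan z\ge(\pi/4)\min(z,1)$, the vector
$\phi_j^{(0)}=\arctan\{(v_j/2)^{1/2}\}$ satisfies $\phi/(2\sqrt n)\le\phi^{(0)}\le\phi$.

Apply Newton's method: $\phi^{(r+1)}$ solves $A\phi^{(r+1)}=L(\phi^{(r+1)})$, where $L$
is the coordinatewise tangent to the cotangent at $\phi^{(r)}$. Suppose that
$a\phi\le\phi^{(r)}\le\phi$ with $0<a\le1$, and put $a_*=2a/(1+a^2)$. Convexity of the
cotangent on $(0,\pi/2)$ gives $L(\phi)\le A\phi$, so $\phi^{(r+1)}\le\phi$. For a lower
bound, write $\cot z=1/z-G(z)$. The function $G$ has nonnegative Taylor coefficients, so
it is convex, and $G(0)=0$. In a coordinate where $\phi^{(r)}=b\phi$, we have
$a_*\le2b/(1+b^2)$, and therefore
\[
L(a_*\phi)\ge\left(\frac2b-\frac{a_*}{b^2}\right)\frac1\phi-G(a_*\phi)
\ge\frac{a_*}\phi-a_*G(\phi)=A(a_*\phi).
\]
Hence $\phi^{(r+1)}\ge a_*\phi$. Because $(1-a_*)/(1+a_*)=\{(1-a)/(1+a)\}^2$, for any fixed
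$c>0$ we reach $\hat\phi$ with relative error at most $\eta=c/n$ in $O(\log n)$ iterations.

One more linear solve controls $\kappa$ when $\phi$ is close to $\pi/2$. Define
$\tilde\phi$ by $A\tilde\phi=g(\hat\phi)(\pi/2-\tilde\phi)$, dividing the change of slope
at a knot equally among its tips. As in (i), $0<\tilde\phi_j<\pi/2$. The function
$zg'(z)/g(z)$ has finite limits at $0$ and $\pi/2$ and so is bounded, which gives
$g(\hat\phi)=g(\phi)e^{O(\eta)}$. Thus $e^{-C\eta}\phi$ and $e^{C\eta}\phi$ are a
subsolution and a supersolution of the linear system, and $\tilde\phi=\phi e^{O(\eta)}$.
It follows that $\tilde y=ye^{O(\eta)}$.

Finally, $\kappa=\gamma/g(\phi)$, where $\gamma=2\phi'/(\pi/2-\phi)$. As $u$ decreases,
$\gamma$ starts at zero and gains $g(\phi_j)$ at each tip at $v_j$, while $1/\gamma$ grows
at rate $1/2$ between tips. The corresponding $\tilde\gamma$ obeys the same rules with
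gains $g(\hat\phi_j)$. Sums and reciprocals of positive numbers do not increase the largest
logarithmic error, so $\tilde\kappa=\kappa e^{O(\eta)}$. Since $\kappa\le n$, a small enough
$c$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
We again let $u$ increase. For $k-1<\xi<k$, with $k\ge2$, write $d=d_k=\partial_\xi q$.
By \eqref{eq:ric}, $\partial_u\log q(\xi)$ is a convex combination of $k-1-d_k$ and
$k-2-d_{k-1}$, and only the first occurs when $k=2$. For $k\ge3$, Lemma~\ref{lem:shape}
gives $d\ge d_{k-1}\ge d(k-2)/(k-1)\ge d\,k/(k+3)$. In all cases, therefore,
\begin{equation}\label{eq:flow}
\xi-2-d\le\partial_u\log q(\xi)\le\xi-\frac{\xi}{\xi+3}\,d .
\end{equation}
Across a tip, $q^+(\xi-1)$ is the interpolant at $\xi\ge2$ of the sequence $(1-2/k)q_k$.
For each of two choices of $\xi=\xi(u)$ we study $F=\log\{q(\xi)/Q\}$, which is continuous
and piecewise smooth between tips while $\xi>1$.

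\emph{The second inequality.} Take $\xi=\kappa+2$. As $u\to0$, $Q$ stays bounded and
$q(\xi)\ge q_2\to\infty$, so $F>0$ initially. Between tips, \eqref{eq:char} and
\eqref{eq:flow} give
\[
F'\ge\xi-2-d+dQ/q(\xi)-\kappa=d(e^{-F}-1),
\]
so $F$ cannot become negative. At a tip, $\kappa\ge1$ and the interpolation nodes are at
least $\kappa+1$. Hence
\[
q^+(\xi-1)\ge\frac{\kappa-1}{\kappa+1}\,q(\xi)\ge(1-1/\kappa)^2Q=Q^+ .
\]

\emph{The first inequality.} Take $\xi=\Psi^{-1}(\kappa)$. The claim holds strictly when
$\xi\le1$, and so for small $u$. Between tips, $\xi'=Q\xi/(\xi+3)$. When $\xi>1$ we have
$\xi<\kappa$ and
\[
F'\le\xi-\kappa+\frac{\xi}{\xi+3}\,d\,(e^{-F}-1),
\]
so $F$ cannot become positive.

At a tip we may assume that $\xi^+=\Psi^{-1}(\kappa-1)>1$. Then
$1/4\le\xi-\xi^+\le1$, because $1\le\Psi'\le4$ on $[1,\infty)$. Since
$1-2/\kappa\le(1-1/\kappa)^2$, it is enough to prove
\begin{equation}\label{eq:tip}
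q^+(\xi^+)\le(1-2/\kappa)\,q(\xi).
\end{equation}
By Lemma~\ref{lem:shape}, $q^+\le q$ and $q(\xi)/\xi$ is nondecreasing. Thus
$q^+(\xi^+)\le\{1-1/(4\xi)\}q(\xi)$, which gives \eqref{eq:tip} if $\kappa\ge8\xi$.

Otherwise $\xi+56<\kappa<8\xi$, so $\xi>8$. We have $\xi^++1=\xi+\eta$, where
$0\le\eta=3\log(\xi/\xi^+)\le3/(\xi-1)<1$. On $[\xi,\xi+\eta]$ the logarithmic slope of $q$
is at most $2/(\xi-2)$, because
$d_k/q_{k-1}\le\lambda_k/\lambda_{k-1}-1=2/(k-2)$. The interpolation nodes at $\xi+\eta$
are at most $\xi+2$. Hence
\[
q^+(\xi^+)\le\left(1-\frac2{\xi+2}\right)\exp\left\{\frac6{(\xi-1)(\xi-2)}\right\}q(\xi).
\]
This implies \eqref{eq:tip}, since
\[
\log\frac{1-2/\kappa}{1-2/(\xi+2)}\ge\frac2{\xi+2}-\frac2\kappa
\ge\frac{108}{8\xi(\xi+2)}\ge\frac6{(\xi-1)(\xi-2)} ,
\]
where the last step uses $\xi(\xi+2)\le2(\xi-1)(\xi-2)$ for $\xi\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intensity}]
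Regard the list in the theorem as a sample, and consider the position at which exactly the
$k$ copies of $u$ have been added. There $\kappa=k$. The rates $q_2,q_3,\ldots$ are those of
the original problem, because they depend only on $u$ and the tips not yet added.
Lemmas~\ref{lem:barrier} and~\ref{lem:shape} give
\[
\frac{k^2}{2\sin^2\varphi}\le q_{k+2}\le\frac{\lambda_{k+2}}{\lambda_k}\,q_k,
\]
which is the lower bound. Now use $k_*=\lceil\Psi(k)\rceil$ copies of $u$. By
Lemma~\ref{lem:path}, the resulting value $\varphi_*$ is at least $\varphi$. By
Lemma~\ref{lem:barrier},
\[
q_k\le q\{\Psi^{-1}(k_*)\}\le\frac{k_*^2}{2\sin^2\varphi_*}
\le\frac{(k+3\log k+57)^2}{2\sin^2\varphi}. \qedhere
\]
\end{proof}

\section{Analysis of Algorithm 1}

We need two facts: the conditioned count stays close to $\kappa$, and near $\kappa$ the
sequence $h_k$ is close to $\tilde y^k$ times a polynomial. Put
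\[
\sigma=(\kappa+10^4)^{1/2},\qquad z=(k-\kappa)/\sigma .
\]
Let $H_j(k)$ and $V_j(k)$ be the values of $h_k$ and $\cosh z$ at position $j$. By
Lemma~\ref{lem:path}, $|z|\le2\ell$ on $I_j$ and $|z|\ge\ell/2$ outside $I_j$. Call $j$
\emph{large} if $\kappa_j\ge10^4\ell^2$. If $j$ is not large, every element of $I_j$ is
$O(\ell^2)$, and we take $C_0$ large enough that $I_j\subset\{1,\ldots,D\}$.

Since $\sigma\ge100$, we have $6\log\sigma+56\le\sigma$. Hence
$\Psi(\kappa-\sigma)\le\kappa$ whenever $\kappa-\sigma>1$, and Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:sand}
q(\kappa-\sigma)\le Q\le q(\kappa+2).
\end{equation}
We shall also use the following consequence of Lemma~\ref{lem:shape}:
\begin{equation}\label{eq:ratio}
1\le q_l/q_k\le\lambda_l/\lambda_k\qquad(2\le k\le l).
\end{equation}

\begin{lemma}\label{lem:drift}
For $0\le j<M$ and $k\in I_j$,
\begin{align*}
E^B\{V_{j+1}(K_{j+1})\mid K_j=k\}&\le V_j(k)+C,\\
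\pr^B(\text{the next step is inadmissible}\mid K_j=k)&\le Ce^{-\ell/2}V_j(k).
\end{align*}
\end{lemma}

\begin{proof}
Since $q(\xi)/\xi$ is nondecreasing, \eqref{eq:sand} implies
\begin{align*}
q_k&\ge\frac{Qk}{\kappa+2}\ge Q\left(1+\frac{z-1}\sigma\right)&&(z\ge1),\\
q_k&\le\frac{Qk}{\kappa-\sigma}\le Q\left(1-\frac{|z|-1}\sigma\right)&&(z\le-1).
\end{align*}
As the process runs between tips, $z$ moves with velocity $Q/\sigma+zQ/(2\sigma^2)$ and
jumps by $-1/\sigma$ at rate $q_k$. Let $\mathcal G$ be the space-time generator and let
$W=\exp\{\max(|z|,6)\}$. Using $1-e^{-1/\sigma}\ge1/(\sigma+1)$ and
$e^{1/\sigma}-1\le1/(\sigma-1)$, we find
\begin{align*}
\frac{\mathcal GW}W&\le\frac Q\sigma\left(\frac z{2\sigma}-\frac{z-2}{\sigma+1}\right)\le0
&&(z\ge7),\\
\frac{\mathcal GW}W&\le\frac Q\sigma\left(\frac{|z|}{2\sigma}-\frac{|z|-2}{\sigma-1}\right)\le0
&&(z\le-7).
\end{align*}
For $|z|\le7$, the velocity contributes at most $CQ$. A jump can increase $W$ only if
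$z\le-5$, and then $q_k\le Q$. Thus $\mathcal GW\le CQ$ for every $k$ and almost every $u$.
By Dynkin's formula, with Fatou's lemma at $u=0$, the expectation of $W$ increases by at most
$C\int Q\,du\le2C$ over a step. Adding a tip leaves $k-\kappa$ fixed and increases $\sigma$,
so it cannot increase $W$. As $|W-2\cosh z|\le e^6$, the first claim follows.

By Markov's inequality, the step ends outside $I_{j+1}$ with probability at most
$2e^{-\ell/2}\{V_j(k)+C\}$. More than $D$ mergers are possible only if $j$ is large. In that
case, throughout an interval step, the count is at most $1.1\kappa_j$ and
$\lfloor\kappa-\sigma\rfloor\ge0.9\kappa_j$. By \eqref{eq:sand} and \eqref{eq:ratio}, the
merger rate is at most $CQ$. The number of mergers is then dominated by a Poisson variable of
bounded mean, which exceeds $D\ge\ell$ with probability $O(e^{-\ell})$. Since $V_j\ge1$, the
second claim follows.
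\end{proof}

\begin{lemma}\label{lem:poly}
Let $C_0$ be sufficiently large. For $0<j<M$ and $F\in\{H_j,H_jV_j\}$, there is a polynomial
$p$ of degree at most $D$ such that
\[
|F(k)-\tilde y_j^k\,p(k)|\le e^{-\ell}F(k)\qquad(k\in I_j).
\]
\end{lemma}

\begin{proof}
If $j$ is not large, interpolate exactly. Suppose that $j$ is large, and drop the subscript.

There is a finite positive measure $\mu$ on $[0,1]$ with
$h_k=\int\theta^{k-1}\mu(d\theta)$ for all $k\ge1$. To see this, note that the Wright--Fisher
generator $\frac12\theta(1-\theta)\partial_\theta^2+(1-\theta)\partial_\theta$ sends
$\theta^{k-1}$ to $\lambda_k(\theta^{k-2}-\theta^{k-1})$. Start from a unit mass at zero,
evolve it by this diffusion as $u$ increases, and multiply the measure by $\theta$ at each tip.
Its moments solve \eqref{eq:h}.

Let $k_0=\lfloor\kappa\rfloor$ and $R=\lceil4\ell\sqrt\kappa\,\rceil$. Then
$I\subset[k_0-R,k_0+R]$, $2R\le\kappa/10$ and $R^2/\kappa\le25\ell^2$. The range
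$|k-k_0|\le2R$ contains integers below $\kappa-\sigma$ and above $\kappa+2$. By
\eqref{eq:sand} and \eqref{eq:ratio}, $q_k=Qe^{O(R/\kappa)}$ throughout this range. Since
$y=\kappa^2/(2Q)$ and $R/\kappa\ge1/n$, it follows that
\begin{equation}\label{eq:slope}
h_k/h_{k-1}=\lambda_k/q_k=\tilde y\,e^{O(R/\kappa)}\qquad(|k-k_0|\le2R).
\end{equation}
The function
\[
f(\zeta)=\frac1{h_{k_0}}\int_{(0,1]}(\theta/\tilde y)^\zeta\,\theta^{k_0-1}\mu(d\theta)
\]
is analytic for $\operatorname{Re}\zeta>1-k_0$. At integers $|i|\le2R$ it equals
$h_{k_0+i}/(h_{k_0}\tilde y^i)$, so $|\log f(i)|\le C\ell^2$ by \eqref{eq:slope}. On the disc
$|\zeta|\le2R$, positivity of $\mu$ gives $|f(\zeta)|\le f(2R)+f(-2R)\le e^{C\ell^2}$.
The factor $\cosh\{(k_0+\zeta-\kappa)/\sigma\}$ has modulus at most $e^{11\ell}$ on this disc,
and is at least one on the real line.

Thus $f$, with or without this factor, is bounded by $e^{C\ell^2}$ on the disc and is at least
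$e^{-C\ell^2}$ at the integers in it. By Cauchy's estimate, its Taylor polynomial of degree $D$
has error at most $2^{-D}e^{C\ell^2}$ on $|\zeta|\le R$. The constants do not depend on $C_0$,
so for large $C_0$ the relative error at those integers is at most $e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Each step creates $O(D^2)$ particles. Each weight costs $O(D^2)$ operations by
\eqref{eq:trans}, and each reduction move costs $O(D^2)$ and removes a particle. The total,
including construction of the grid, is $O(nD^4)=O(n\ell^8)$.

Fix any outcome of the random choices. Let $\nu_j(k)$ be the total weight at count $k$ after
the reductions at position $j$, and put
\[
\alpha_j=\sum_k\nu_j(k)H_j(k),\qquad \alpha_j^V=\sum_k\nu_j(k)H_j(k)V_j(k).
\]
At position $0$ we have $k=\kappa=1$, so $\alpha_0=\alpha_0^V=Z$. Also $\alpha_M=\hat Z$.

By \eqref{eq:null}, the reductions at one position preserve the weighted sum of
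$\tilde y_j^kp(k)$. The weights stay nonnegative, so by Lemma~\ref{lem:poly} these reductions
together change each of the two sums above by a factor between $1/\vartheta$ and $\vartheta$,
where $\vartheta=(1+e^{-\ell})/(1-e^{-\ell})$. The conditioned transition probabilities are
$P_j(k,l)H_{j+1}(l)/H_j(k)$. Lemma~\ref{lem:drift} therefore gives
\[
\vartheta^{-1}(\alpha_j-Ce^{-\ell/2}\alpha_j^V)\le\alpha_{j+1}\le\vartheta\alpha_j,\qquad
\alpha_{j+1}^V\le\vartheta(\alpha_j^V+C\alpha_j).
\]
Since $M=O(n)$ and $e^\ell\ge n^4$, we have $\vartheta^M=1+O(ne^{-\ell})$. It follows in turn that
$\alpha_j\le CZ$, that $\alpha_j^V\le CnZ$, and that $|\alpha_M-Z|\le Cn^2e^{-\ell/2}Z$. The last
bound is at most $\varepsilon Z$ when $C_1$ is large enough.
\end{proof}

\section{Analysis of Algorithm 2}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For (i), run Algorithm~\ref{alg:sweep} with $s=s_+$ in every reduction move and apply
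Proposition~\ref{prop:sweep}. We prove (ii) in three steps.

\emph{Admissible paths.} For a path $\mathbf k=(k_0,\ldots,k_M)$ with $k_0=k_M=1$, let
$P(\mathbf k)=\prod_jP_j(k_j,k_{j+1})$. Let $w(\mathbf k)$ be its weight at the end of a sweep,
taken as zero if it is absent. Reduction moves preserve weights in conditional expectation. By
induction over the steps, $E\{w(\mathbf k)\}=P(\mathbf k)$ for admissible $\mathbf k$, while
$w(\mathbf k)=0$ otherwise.

As $\varepsilon\le1/64$, Proposition~\ref{prop:sweep} gives $1/3\le\hat Z/(2Z_0)\le1$ for every
outcome. Given $Z_0$, the probability that a sweep is accepted and yields the admissible path
$\mathbf k$ is
\[
E\left\{\frac{\hat Z}{2Z_0}\,\frac{w(\mathbf k)}{\hat Z}\right\}=\frac{P(\mathbf k)}{2Z_0}.
\]
Lines 5--7 therefore draw exactly from $\pr^B(\cdot\mid\text{admissible})$, using at most four
sweeps on average.

\emph{Inadmissible paths.} Summing the expected weights gives $E(\hat Z)=(1-\beta)Z$, so
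$\beta\le\varepsilon$. Hence line~3 returns an inadmissible path with probability exactly $\beta$,
and the path passed to line~8 has law $\pr^B$. The recursion in line~3 tracks the count and an
indicator of whether an inadmissible step has occurred. It has $O(n)$ steps, each with $O(n^2)$
transitions costing $O(n^2)$ operations. It is invoked with probability $n^{-6}$, so its expected
cost is $O(1)$.

\emph{Merger times and topology.} Given the counts on the grid, the interval steps are
independent bridges of the unconditioned death process. For a bridge from $a$ to $b<a$ of length
$\Delta$, the first waiting time has density
\[
f(s)=\lambda_ae^{-\lambda_as}\,p_{a-1,b}(\Delta-s)/p_{ab}(\Delta)\qquad(0\le s\le\Delta).
\]
This is proportional to $e^{-(\lambda_a-\lambda_b)s}S(\Delta-s)$, where $S$ is the distribution
function of a sum of independent exponential variables with rates $\lambda_i-\lambda_b$ for
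$b<i<a$, and $S=1$ if the sum is empty. Convolution and integration preserve log-concavity, so $f$
is nonincreasing and log-concave. \citet{devroye} showed that a log-concave density on
$[0,\infty)$ with mode zero satisfies
\[
f(s)\le f(0)\min\{1,e^{1-f(0)s}\}.
\]
This envelope has integral two and is an equal mixture of a uniform and a shifted exponential
density after normalization. Rejection from it draws the waiting time in two trials on average,
each costing $O\{(a-b)^2\}$ operations. We then repeat with $a-1$ lineages and the remaining time.

The expected cost of all merger times is $O(nD^2)$ for an admissible path. For an inadmissible
path, which has probability at most $n^{-6}$, it is $O(n^3)$. Finally, map each merger at $u$ to
$t=\Lambda^{-1}\{\Lambda(\tau)-u\}$ and join a uniformly chosen pair of current lineages. The
conditioning event depends only on the counts, so this gives the correct topology, in $O(n)$
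further operations. Since $\ell=O(\log n)$, the total expected cost is $O(n\log^8n)$.
\end{proof}

\end{document}
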